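# λ-Policy Iteration From a Nonmonotone Start Can Be Exponentially Slower Than Value Iteration for Discrete-Time Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives lower bounds for λ-policy iteration (λ-PI) in discrete-time linear quadratic regulation (LQR). The algorithm is known to be at least as fast as value iteration (VI) when its initial matrix satisfies a Bellman inequality. Without that inequality, the comparison can fail exponentially for every fixed λ ∈ (0, 1). For all large $p$, we construct a multi-input plant with $Q=I$, $R=I$, $\|A\|\le1/2$, $\|B\|\le2$, and dimension quasi-polynomial in $p$, together with a start for which $P_0,P_1\preceq pI$. VI reaches any fixed accuracy in $O(\log p)$ iterations, whereas the error of λ-PI is at least $4^i$ at every iteration $1\le i\le p^{\delta}$, where $\delta>0$ depends only on λ. On a second family, λ-PI needs a number of iterations linear in the dimension, while VI and policy iteration (PI) need a bounded number. For stable plants and the zero initial matrix, we also bound the worst-case overshoot from both sides and characterize the gain sequences that arise when the stage cost is charged with delays.**

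***Index Terms*—Algebraic Riccati equation (ARE), iteration complexity, λ-policy iteration, lower bounds, optimal control.**

## I. Introduction

Value iteration (VI) and policy iteration (PI) are the two basic methods of dynamic programming. VI is easy to initialize, while PI converges faster near the solution. The λ-PI algorithm of Bertsekas and Ioffe [1], [2] connects them by a geometric average of policy evaluation steps. In discounted Markov decision processes (MDPs), it retains a VI-type geometric error bound from any start, although its update need not be a contraction in any norm [3].

Yang, Kiumarsi, Modares, and Xu [4] developed λ-PI for undiscounted LQR. They proved that it converges monotonically and that each update lies between the corresponding PI and VI updates [4, Ths. 2 and 3]. Both results assume that one Riccati step does not increase the initial matrix. When $Q\succ0$, this assumption already makes the first gain stabilizing. It also excludes $P_0=0$ and the start $P_0=I$ used in the simulation of [4]. It is therefore natural to ask how much of the comparison survives without it.

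Later work relaxes the initialization by modifying the algorithm [5], [6], or treats nonmonotone critics with a small actor step [7]. On the negative side, asynchronous variants can oscillate [8], PI can take exponentially many steps in finite MDPs [9], and λ-PI shares with VI the failure to be strongly polynomial [10]. To our knowledge, no previous lower bound separates exact, synchronous λ-PI from VI in LQR.

This article makes three contributions.

1) For every fixed $\lambda\in(0,1)$, λ-PI can need $p^{\delta}$ iterations where VI needs $O(\log p)$. The plants have identity weights, bounded matrices, and dimension $\exp(O(\log^3p))$, and both $P_0$ and $P_1$ are bounded by $pI$.
2) If only $P_0$ is bounded, λ-PI can need $\Omega(n)$ iterations in dimension $n$ where both VI and PI need $O(1)$. This holds for all parameter schedules in a fixed compact subinterval of $(0,1)$.
3) For stable plants and $P_0=0$, VI and PI never exceed the open-loop cost. Iterate $j+1$ of λ-PI exceeds it by a worst-case factor $n^{\Theta(j)}$, for large $n$ and $1\le j\le n^{1/3}$. We also determine exactly which gain sequences can be produced from this start by delaying the cost.

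Section II introduces the algorithm and the plants used in the constructions. Section III proves the iteration lower bounds, and Section IV treats the zero start. Section V gives a small example, and Section VI concludes.

*Notations:* The symbols $\|\cdot\|$, $\rho(\cdot)$, and $\preceq$ denote the spectral norm, the spectral radius, and the semidefinite order. Unless stated otherwise, $\lambda\in(0,1)$ is fixed and implied constants may depend on it. We put $\theta=(1-\lambda)/\lambda$. For a sequence $v$, we write $\bar v(i)=(1-\lambda)v(i)+\lambda v(i+1)$.

## II. Problem Formulation

### A. Bellman Operator and λ-PI

Consider the system

$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n \tag{1}$$

with stage cost $x^{\mathrm T}Qx+u^{\mathrm T}Ru$, where $Q\succeq0$ and $R\succ0$. For a gain $K$, let

$$A_K=A+BK,\qquad \mathcal B_K(P)=Q+K^{\mathrm T}RK+A_K^{\mathrm T}PA_K .$$

The gain is *admissible* if $\rho(A_K)<1$. Its cost matrix $J_K$ is then the fixed point of $\mathcal B_K$. For $P\succeq0$, the Riccati operator is $\mathcal R(P)=\min_K\mathcal B_K(P)$, and the minimizer is called the greedy gain. We write $P^*$ and $K^*$ for the stabilizing solution of the ARE and the optimal gain.

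Starting from $P_0\succeq0$, λ-PI computes

$$K_{i+1}=-(R+B^{\mathrm T}P_iB)^{-1}B^{\mathrm T}P_iA \tag{2}$$

and $P_{i+1}=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}\mathcal B_{K_{i+1}}^j(P_i)$. If $\lambda\rho(A_{K_{i+1}})^2<1$, this sum is the unique solution of

$$P_{i+1}=\mathcal B_{K_{i+1}}\big((1-\lambda)P_i+\lambda P_{i+1}\big). \tag{3}$$

Equation (3) gives VI at $\lambda=0$ and PI at $\lambda=1$.

The initial condition of [4], numbered (12) there, is

$$\mathcal R(P_0)\preceq P_0 . \tag{4}$$

Under (4), with $Q\succ0$, [4, Th. 2] and the monotonicity of $\mathcal R$ give $P^*\preceq P_i\preceq\mathcal R^i(P_0)$. A start that violates (4) is called *nonmonotone*.

### B. Two Preliminary Estimates

*Definition 1:* A plant is *standard* if $Q=I$, $R=I$, $\|A\|\le1/2$, and $\|B\|\le2$. □

*Lemma 1 (VI on Standard Plants):* For a standard plant, $I\preceq P^*\preceq\frac43I$. Let $0\preceq P_0\preceq pI$ with $p\ge1$, and put $\epsilon=p4^{-i}$. Then

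$$(1-\epsilon)P^*\preceq\mathcal R^i(P_0)\preceq(1+\epsilon)P^* .$$

If $\epsilon\le1/10$, the greedy gain $K$ of $\mathcal R^i(P_0)$ is admissible and $J_K\preceq(1+5\epsilon)P^*$.

*Proof:* The zero gain costs at most $\frac43I$, which proves the first claim. Hence, $A_{K^*}^{\mathrm T}P^*A_{K^*}\preceq P^*-I\preceq P^*/4$. The upper bound now follows from $\mathcal R(P)-P^*\preceq A_{K^*}^{\mathrm T}(P-P^*)A_{K^*}$.

If $P\succeq(1-\eta)P^*$ with $0\le\eta\le1$, then $\mathcal R(P)\succeq(1-\eta)P^*+\eta I\succeq(1-\eta/4)P^*$. Starting from $\eta=1$ gives the lower bound.

Finally, $(1-\epsilon)\mathcal B_K(P^*)\preceq\mathcal R^{i+1}(P_0)\preceq(1+\epsilon)P^*$. For $t=1+5\epsilon$, this yields

$$\mathcal B_K(tP^*)\preceq\Big[t\,\frac{1+\epsilon}{1-\epsilon}-\frac34(t-1)\Big]P^*\preceq tP^* .$$

This Lyapunov inequality proves the last claim. ■

The next lemma is auxiliary, and no novelty is claimed for it. Relaxed starts are studied in [5], and a related ratio argument is used for another iteration in [7].

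*Lemma 2 (Well-Posedness and Growth Ratio):* Let $Q\succ0$ and $\lambda\rho(A_{K_1})^2<1$.

1) For every $i\ge1$, $\lambda\mathcal R(P_i)\preceq P_i$ and $\lambda\rho(A_{K_{i+1}})^2<1$.
2) If $P_{i+1}\preceq cP_i$ for some $i\ge0$ and $c\ge1$, the same inequality holds at all later indices.

*Proof:* Note that $\mathcal B_K(tP)\succeq t\mathcal B_K(P)$ for $0\le t\le1$, with the reverse inequality for $t\ge1$. If step $i$ is well defined, (3) therefore gives

$$P_i\succeq\lambda\mathcal R(P_i)\succeq\lambda Q+\lambda A_{K_{i+1}}^{\mathrm T}P_iA_{K_{i+1}} .$$

Part 1) follows by induction.

For part 2), let $\kappa=1-\lambda+\lambda c\in[1,c]$. The argument of $\mathcal B_{K_{i+1}}$ in (3) is at least $(\kappa/c)P_{i+1}$, so $\kappa\mathcal R(P_{i+1})\preceq cP_{i+1}$. Thus, the monotone map $X\mapsto\mathcal B_{K_{i+2}}((1-\lambda)P_{i+1}+\lambda X)$ sends $cP_{i+1}$ below itself. Its iterates converge to $P_{i+2}$, so $P_{i+2}\preceq cP_{i+1}$. ■

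### C. Tree Plants

*Definition 2:* A *tree plant* has one scalar state $x_v$ at each node of a finite rooted tree. The next state of the root is zero. There are two kinds of nodes.

1) A *plain node* $v$ has children $w_1,\dots,w_k$, with $x_{w_j}^+=x_v/(2\sqrt k)$. It is a leaf if $k=0$.
2) A *gate* $v$ has a parameter $G>0$, its own input $u_v$, an *exit child* $y$, and a *detour child* $w$, with
$$x_y^+=\tfrac12\big(x_v-u_v/\sqrt G\big),\qquad x_w^+=u_v .$$

The weights are $Q=\operatorname{diag}(q_v)$ and $R=rI$. □

The columns of $A$ have disjoint supports, as do those of $B$. Hence, a tree plant is standard when $q_v=r=1$ and every $G\ge1$.

*Lemma 3 (Scalar Recursion):* On a tree plant with diagonal $P_0\succeq0$, every $P_i$ is diagonal and every $A_{K_i}$ is nilpotent. Let $v(i)$ be the entry of $P_i$ at node $v$. At a leaf, $v(i+1)=q_v$. At any other plain node,

$$v(i+1)=q_v+\frac1{4k}\sum_{j=1}^k\bar w_j(i). \tag{5}$$

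At a gate, put $z=y/4$ and $\tau=G(r+w)$. The gain $K_{i+1}$ sets $u_v=s\sqrt G\,x_v$, and

$$s=\frac{z(i)}{z(i)+\tau(i)},\qquad v(i+1)=q_v+(1-s)^2\bar z(i)+s^2\bar\tau(i). \tag{6}$$

These formulas also hold for $\lambda\in\{0,1\}$ and when λ varies with $i$.

*Proof:* Each state is fed only by its parent. For diagonal $P_i$, the minimization defining (2) therefore separates over the gates. At a gate, it minimizes $(1-s)^2z(i)+s^2\tau(i)$. The resulting closed loop maps each node to its children, so it is nilpotent. Equations (5) and (6), solved upward from the leaves, give a diagonal solution of (3), and that solution is unique. ■

The values at a node depend only on its subtree. We can thus assemble plants from disjoint copies of smaller ones, and we identify a tree with its root when writing values. By induction on height, λ-PI reaches $P^*$ from a diagonal start within $n$ iterations on every tree plant.

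## III. λ-PI Algorithm: Iteration Lower Bounds

### A. Exponential Separation From VI

A gate chooses $s$ from the values at index $i$, but its new value also involves index $i+1$. If $z(i)=\tau(i)$ and $\tau$ then grows by a large factor $c$, the gate amplifies the value of its exit child by a factor of order $c$.

To repeat this effect, we need detour values that keep growing. A line of gates can sustain such growth while its exits appear expensive. The amplified values will make those exits appear expensive, and the lines will in turn drive further amplification.

In this subsection, $q_v=r=1$. Fix integers $T\ge1$ and $\mu\ge8T/(1-\lambda)$, and put $M=64T\mu^3/\lambda^2$. A standard tree with a diagonal start is *regular* if, at every node,

$$1\le v(0)\le M,\qquad v(1)\le\mu v(0).$$

By Lemma 2, a regular tree satisfies $\bar v(i)\le\mu v(i)$ for all $i$. Placing a new node with initial value $M$ above regular trees preserves regularity, provided that $G\ge1$ if it is a gate. Indeed, (5) and (6) give $v(1)\le1+\mu M/4\le\mu M$.

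*Lemma 4 (Sustained Growth):* Let $0\le t<T$ and $2\le c\le\mu/2$. Let $Y$ be a regular tree with

$$Y(i)\ge\frac{16\mu^3}{\lambda}c^i,\qquad 0\le i\le t. \tag{7}$$

Let $w_0$ be a leaf. For $1\le j\le\ell=\mu^2$, let $w_j$ be a gate with detour child $w_{j-1}$, a new copy of $Y$ as exit child, and

$$G=\big(\lambda+(1-\lambda)/c\big)^{-1}\in[1,1/\lambda].$$

Set $w_j(0)=\mu$ for all $j$. Then the tree $w_\ell$ is regular, and

$$1+w_\ell(t)\le3\mu c^t,\qquad w_\ell(t+1)\ge\tfrac14\mu c^{t+1}. \tag{8}$$

*Proof:* Put $\epsilon=1/(2T)$, $c_+=c(1+\epsilon)$, and $c_-=c/(1+\epsilon)$. Then $(1+\epsilon)^T\le2$ and $4/\mu\le(1-\lambda)\epsilon$.

First, we show by induction on $j$ that

$$w_j(i)\le\mu c_+^i,\qquad 0\le i\le t+1. \tag{9}$$

This is clear for $j=0$ and for $i=0$. Assume it for $j-1$, and let $i\le t$. At $w_j$, one has $\tau(i)\le2G\mu c_+^i\le4\mu c^i/\lambda$. By (7),

$$1-s\le\tau(i)/z(i)\le\mu^{-2}. \tag{10}$$

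Since $Y$ is regular,

$$(1-s)^2\bar z(i)\le\mu\tau(i)^2/z(i)\le\tau(i)/\mu\le2Gc_+^i .$$

Substitution into (6) gives

$$\begin{aligned}w_j(i+1)&\le1+2Gc_+^i+G+G\mu c_+^i(1-\lambda+\lambda c_+)\\&\le G\mu c_+^i\,(4/\mu+1-\lambda+\lambda c_+)\\&\le G\mu c_+^i\,\big((1-\lambda)(1+\epsilon)+\lambda c_+\big)=\mu c_+^{i+1}.\end{aligned}$$

This proves (9) and the first bound in (8). It also proves regularity, because $c_+\le\mu$.

Second, let $G_-=(\lambda+(1-\lambda)/c_-)^{-1}\ge1$. Then

$$G/G_-=1+G(1-\lambda)\epsilon/c\ge1+4\mu^{-2}.$$

By (10), $s^2G\ge(1-2\mu^{-2})G\ge G_-$. Therefore,

$$w_j(i+1)\ge G_-\bar w_{j-1}(i),\qquad 0\le i\le t. \tag{11}$$

Define

$$\beta=G_-\Big(\lambda+\frac{1-\lambda}{2c_-}\Big)=1-\frac{G_-(1-\lambda)}{2c_-}\le1-\frac{1-\lambda}{2\mu}.$$

The array $f_j(i)=\mu c_-^i(1-2^i\beta^j)$ satisfies (11) with equality. Also, $f_j(0)\le\mu$ and $f_0(i)\le0$. Hence, $w_j(i)\ge f_j(i)$ for $i\le t+1$. Since $\beta^\ell\le e^{-(1-\lambda)\mu/2}\le e^{-4T}$ and $c_-^{t+1}\ge c^{t+1}/2$, the second bound in (8) follows. ■

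*Theorem 1 (Exponential Separation):* Fix $\lambda\in(0,1)$, and put $k=\lceil\log_2(768/\lambda)\rceil$ and $\delta=1/(4k+2)$. For every sufficiently large $p$, there are a standard plant of dimension $\exp(O(\log^3p))$ and a start $I\preceq P_0\preceq pI$ with the following properties.

1) Every λ-PI gain is admissible, and $P_1\preceq pI$.
2) For every $1\le i\le p^\delta$,
$$\|P_i-P^*\|\ge4^i,\qquad\|J_{K_i}-P^*\|\ge4^i .$$
3) VI started from $P_0$ or from $P_1$ has error at most $\frac43p4^{-i}$ after $i$ iterations.

*Proof:* Let $T=\lceil p^\delta\rceil$ and $\mu=4(T+1)^k$. For large $p$, one has $\mu\ge8T/(1-\lambda)$. Moreover, $\mu M=O(T^{4k+1})$, so $\mu M\le p$. Define

$$c_t=2\Big(\frac{T+1}{t+1}\Big)^k\quad(0\le t\le T),\qquad\sigma=\Big\lceil\log_4\frac{16\mu}{1-\lambda}\Big\rceil .$$

The rates $c_t$ decrease from $\mu/2$ to $2$. We construct regular trees $Z_0,\dots,Z_T$ such that

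$$Z_t(t)\ge M\prod_{j<t}\frac{\lambda c_j}{192}\ge M(4c_t)^t. \tag{12}$$

The second inequality holds because $t!\le((t+1)/2)^t$, and hence

$$\prod_{j<t}\frac{c_j}{c_t}=\Big(\frac{(t+1)^t}{t!}\Big)^k\ge2^{kt}\ge\Big(\frac{768}{\lambda}\Big)^t .$$

Let $Z_0$ be a leaf with initial value $M$. Suppose that $Z_0,\dots,Z_t$ have been built, where $t<T$.

First, we build an exit tree satisfying (7). For $0\le i\le t$, let $d_i=\lfloor i/\sigma\rfloor$. Form $U_i$ by placing a path of $d_i$ plain nodes above a copy of $Z_{i-d_i}$. Let $Y$ be a plain node with children $U_0,\dots,U_t$. All new nodes have initial value $M$, so $Y$ is regular. From (5), (12), and $c_{i-d_i}\ge c_t$,

$$U_i(i)\ge\Big(\frac{1-\lambda}{4}\Big)^{d_i}M(4c_t)^{i-d_i}=Mc_t^i\,4^i\Big(\frac{1-\lambda}{16c_t}\Big)^{d_i}\ge Mc_t^i,$$

where the last step uses the choice of $\sigma$. For $1\le i\le t$, it follows that

$$Y(i)\ge\frac{\lambda M}{4T}c_t^i=\frac{16\mu^3}{\lambda}c_t^i .$$

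The bound also holds at $i=0$, since $Y(0)=M$.

Second, apply Lemma 4 with this $Y$ and $c=c_t$, and call the resulting tree $w$. Let $Z_{t+1}$ be a gate with initial value $M$, exit child $Z_t$, detour child $w$, and parameter

$$G_t=\frac{Z_t(t)}{4(1+w(t))}\ge\frac{4^tM}{12\mu}\ge4^{t+3}. \tag{13}$$

This tree is regular. At index $t$, its root has $z(t)=\tau(t)$, so $s=1/2$. By (8), $\tau(t+1)\ge c_t\tau(t)/12$. Thus,

$$Z_{t+1}(t+1)\ge\frac\lambda4\tau(t+1)\ge\frac{\lambda c_t}{192}Z_t(t),$$

which proves (12).

Third, take $Z_T$ as the plant. Regularity gives $I\preceq P_0\preceq MI$ and $P_1\preceq\mu MI$. Parts 1) and 3) follow from Lemmas 3 and 1. Every $Z_i$ is a subtree, so $\|P_i\|\ge M8^i$ for $i\le T$. From the unit state at $Z_i$, $1\le i\le T$, the first input of $K_i$ costs $G_{i-1}/4\ge4^{i+1}$. Since $\|P^*\|\le4/3$, part 2) follows.

Finally, let $N_t$ be the size of $Z_t$, and put $t'=t-\lfloor t/\sigma\rfloor$. Both are nondecreasing in $t$, and

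$$N_{t+1}-N_t\le2+\mu^2\big(2+T(T+N_{t'})\big)\le\mu^5N_{t'} .$$

Summing gives $N_{t+1}\le\mu^6N_{t'}$, where $t'\le(1-1/\sigma)(t+1)$. Starting from $T$, at most $1+\sigma\ln T$ applications reduce the index to zero. Hence, $N_T\le\mu^{6(1+\sigma\ln T)}=\exp(O(\log^3p))$. ■

*Remark 1:* The exponent does not deteriorate as $\lambda\to1$, since $\delta=1/42$ for all $\lambda\ge3/4$. Also, by Lemma 2, the run restarted at $P_1$ has a start satisfying $\mathcal R(P_1)\preceq P_1/\lambda$. Relaxing (4) by the factor $1/\lambda$ therefore already permits the exponential separation. □

*Remark 2:* The separation is measured in $p$, not in the encoding length of the plant. The plant depends on λ, has many inputs, and has some exponentially small entries in $B$. Theorem 1 makes no comparison with PI. □

### B. Separation From Both VI and PI

If no bound is placed on $P_1$, a simpler construction separates λ-PI from both endpoint algorithms. It also needs no tuning to a particular λ.

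*Theorem 2 (Linear Lower Bound):* Fix $0<\epsilon\le1/2$. For every $T\ge1$, there are a standard plant of dimension $O(T\log(1/\epsilon))$ and a start $I\preceq P_0\preceq(64/\epsilon)I$ with the following properties.

1) For every schedule $\lambda_i\in[\epsilon,1-\epsilon]$, all λ-PI gains are admissible, and
$$\|P_i-P^*\|\ge2^T,\qquad\|J_{K_{i+1}}-P^*\|\ge1,\qquad1\le i\le T .$$
2) VI from $P_0$ has error at most $(86/\epsilon)4^{-i}$ at iteration $i$.
3) PI from the same first gain $K_1$ has error at most $4^{4-i}$ at iteration $i\ge3$.

*Proof:* Put $G=8/\epsilon$ and $m=\lceil T\log_2(8/\epsilon)\rceil+7$. Let $w_0$ be a leaf. For $1\le j\le m$, let $w_j$ be a gate with parameter $G$, detour child $w_{j-1}$, and an exit leaf of initial value $8G$. Above $v_0=w_m$, place a path of plain nodes $v_1,\dots,v_T$. The root is a gate with parameter $1$, exit child $v_T$, and a detour leaf. All unspecified initial values are $1$.

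At index $0$, each gate $w_j$ has $s=1/2$. Thus, $w_j(1)\ge\epsilon Gw_{j-1}(1)/4=2w_{j-1}(1)$, and $v_0(1)\ge2^m$. By (5),

$$v_j(i)\ge\tfrac\epsilon4\max\{v_{j-1}(i-1),v_{j-1}(i)\},\qquad i\ge1 .$$

Hence, $v_T(i)\ge(\epsilon/4)^T2^m\ge2^{T+7}$ for $1\le i\le T$. At these indices, the root has $z\ge64$ and $\tau=2$, so $s\ge32/33$. The cost of $K_{i+1}$ from the root is at least $1+2s^2>7/3$. This proves part 1), and Lemma 1 gives part 2).

For PI, use Lemma 3 with $\lambda=1$. At every index $i\ge1$, each gate $w_j$ has $z=1/4$ and $s\le1/(8G)$. Induction on $j$ gives

$$w_j(i+1)\le\frac54+\frac{1+w_{j-1}(i+1)}{64G}\le2 .$$

Thus, all values below the root are at most $2$ from index $2$ onward. At index $2$, the root has $s\le1/5$, so its next value is at most $1+1/2+2/25$. The third PI iterate is therefore at most $2I$. Later PI iterates satisfy $P^*\preceq P_{i+1}\preceq\mathcal R(P_i)$ by the standard policy improvement argument [11]. Lemma 1 now gives part 3). ■

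Since λ-PI terminates within $n$ iterations on tree plants with diagonal starts, the linear order in Theorem 2 is optimal for that class.

## IV. λ-PI Algorithm: Behavior From the Zero Matrix

In this section, $\rho(A)<1$ and $P_0=0$. The first gain $K_1=0$ is admissible, and its cost $J_0$ is the open-loop cost.

### A. Worst-Case Overshoot

All VI and PI iterates from this start lie below $J_0$. Let $\Gamma_j(n)$ be the supremum of $x^{\mathrm T}P_{j+1}x/x^{\mathrm T}J_0x$ for λ-PI, over $x\ne0$ and all plants of dimension at most $n$ with $\rho(A)<1$ and $Q,R\succ0$.

We use the binomial tail

$$\pi_i(\ell)=\sum_{0\le k<i}\binom\ell k\lambda^{\ell-k}(1-\lambda)^k. \tag{14}$$

It satisfies $\pi_0(\ell)=0$, $\pi_i(0)=1$ for $i\ge1$, and $\pi_{i+1}(\ell+1)=(1-\lambda)\pi_i(\ell)+\lambda\pi_{i+1}(\ell)$.

*Theorem 3 (Overshoot):* There is a constant $C$, depending only on λ, such that for $j\ge1$ and $n\ge6j^2$,

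$$\Big(\frac{(1-\lambda)n}{16j^2}\Big)^j\le\Gamma_j(n)\le(Cn^2)^j. \tag{15}$$

In particular, $\sup_j\Gamma_j(n)\ge e^{\Omega(\sqrt n)}$ as $n\to\infty$.

*Proof:* For the lower bound, put $\ell=\lfloor(n-1)/j\rfloor-2\ge n/(2j)\ge j$. We use a tree with cost $1$ at the leaves and $0$ elsewhere, and with $r=(\lambda/4)^\ell$.

Let $w$ be a path of $\ell$ plain nodes above a leaf. Then $w(t)=4^{-\ell}\pi_t(\ell)\ge r$ for $t\ge1$. Comparing consecutive terms in (14) gives

$$\frac{r+w(t+1)}{r+w(t)}\ge\frac{\theta(\ell-t+1)}{2t},\qquad1\le t\le j .$$

Let $Z_1$ be a leaf. For $1\le t\le j$, let $Z_{t+1}$ be a gate with exit child $Z_t$ and a new copy of $w$ as detour child. Choose its parameter so that $\tau(t)=z(t)$. By (6),

$$4^tZ_{t+1}(t+1)\ge\frac{(1-\lambda)(\ell-t+1)}{8t}\,4^{t-1}Z_t(t).$$

The tree $Z_{j+1}$ has $1+j(\ell+2)\le n$ nodes, and the open-loop cost of its root is $4^{-j}$. The ratio at the root is thus at least $((1-\lambda)/8)^j\binom\ell j$, where $\binom\ell j\ge(\ell/j)^j$. Replacing the zero node costs by positive ones tending to zero proves the lower bound by continuity.

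For the upper bound, $P_1=Q+\lambda A^{\mathrm T}P_1A$ and $P_1\preceq J_0$. In the norm $|x|^2=x^{\mathrm T}P_1x$, the matrix $F=\sqrt\lambda A$ has induced norm at most $1$, and $\rho(F)\le\sqrt\lambda$. Lemma 5 in the Appendix gives $\vartheta:=\sum_{k\ge0}|F^k|=O(n)$.

Let $K=K_2$, $x_k=(\sqrt\lambda A_K)^kx$, and $d_k=\sqrt\lambda BKx_k$, so that $x_{k+1}=Fx_k+d_k$. Since $K$ is greedy for $P_1$,

$$A^{\mathrm T}P_1A=A_K^{\mathrm T}P_1A_K+K^{\mathrm T}(2R+B^{\mathrm T}P_1B)K .$$

Hence, $|x_{k+1}|^2+|d_k|^2\le|x_k|^2$, and $\sum_k|d_k|^2\le|x|^2$. Young's convolution inequality gives $\sum_k|x_k|^2\le2\vartheta^2|x|^2$. By Lemma 2, $\mathcal B_K((1-\lambda)P_1)\preceq\mathcal R(P_1)\preceq P_1/\lambda$. Expanding (3), we obtain

$$x^{\mathrm T}P_2x=\sum_{k\ge0}x_k^{\mathrm T}\mathcal B_K\big((1-\lambda)P_1\big)x_k\le\frac{2\vartheta^2}{\lambda}|x|^2 .$$

Part 2) of Lemma 2 now yields $P_{j+1}\preceq(2\vartheta^2/\lambda)^jJ_0$.

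For the last claim, take $j=\lfloor\sqrt{(1-\lambda)n}/8\rfloor$ in (15). ■

### B. Attainable Gain Sequences

All gains in the preceding constructions are admissible. We now determine what is guaranteed about the gains when the same cost is merely charged later.

Fix a plant with $\rho(A)<1$ and $S=\operatorname{diag}(Q,R)\succ0$, and write $\xi=(x,u)$. A *delayed version* of the problem is given by a finite splitting

$$S=S_0+\sum_{j\ge1}S_j,\qquad S_0=\epsilon S,\quad\epsilon>0,\quad S_j\succeq0,$$

and integers $\ell_j\ge0$. The part $S_0$ is charged immediately. The signal $S_j^{1/2}\xi$ enters a shift register with $\ell_j+1$ cells, whose last cell has unit cost.

The total cost of every input sequence from empty registers is unchanged. The optimal gain and the PI gains are also unchanged, apart from zero entries on the registers.

For a gain $K$ of the original plant, let $\Phi_K=\begin{bmatrix}I\\K\end{bmatrix}\begin{bmatrix}A&B\end{bmatrix}$.

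*Definition 3:* Write $K\to K'$ if there is $H\succ0$ such that $H\succ\lambda\Phi_K^{\mathrm T}H\Phi_K$ and $u=K'x$ minimizes $\xi^{\mathrm T}H\xi$ for every $x$. □

Thus, $K'$ is the PI successor of $K$ for the λ-discounted problem with *some* positive definite stage cost, cross terms allowed. The discounted interpretation of a single λ-PI step is classical [2, Sec. 2]. The next theorem shows that the costs at different steps can be entirely unrelated. It is in the spirit of the prescribed-convergence theorem for GMRES [12].

*Theorem 4 (Attainable Gains):* On every delayed version, λ-PI from zero is well defined and its gains vanish on the registers. A finite sequence $K_1,\dots,K_{N+1}$ occurs as its first $N+1$ gains on some delayed version if and only if

$$0=K_1\to K_2\to\cdots\to K_{N+1} .$$

*Proof:* As in Lemma 3, each iterate is block diagonal. Its block on the first cell of register $j$ is $\pi_i(\ell_j)I$, and the greedy gain ignores the registers. Let $X_i$ be its block on $x$, and put

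$$C_i=S_0+\sum_{j\ge1}\pi_i(\ell_j)S_j,\qquad H_i=C_i+\begin{bmatrix}A&B\end{bmatrix}^{\mathrm T}X_i\begin{bmatrix}A&B\end{bmatrix}.$$

Then $K_{i+1}$ minimizes $H_i$, and $H_0=S_0$. With $\Phi_i=\Phi_{K_i}$, (3) gives

$$H_i-\lambda\Phi_i^{\mathrm T}H_i\Phi_i=C_i+(1-\lambda)\Phi_i^{\mathrm T}H_{i-1}\Phi_i,\qquad i\ge1. \tag{16}$$

The right side is positive definite, so $K_i\to K_{i+1}$. Since $K_{i+1}$ minimizes $H_i$, also $H_i\succ\lambda\Phi_{i+1}^{\mathrm T}H_i\Phi_{i+1}$. The matrices $\Phi_K$ and $A_K$ have the same nonzero eigenvalues, and the registers are nilpotent. By induction, every step is therefore well defined, and (16) determines $H_i$ uniquely. This proves necessity.

For sufficiency, let $\hat H_i$ certify $K_i\to K_{i+1}$, and put $M_i=\hat H_i-\lambda\Phi_i^{\mathrm T}\hat H_i\Phi_i\succ0$. For a large integer $L$ and $1\le i,j\le N$, define

$$\ell_j=L^j,\qquad\omega_j=\lambda^{-\ell_j}L^{-(j-1)^2/2},\qquad h_i=\omega_i\pi_i(\ell_i).$$

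By (14), as $L\to\infty$,

$$\omega_j\pi_i(\ell_j)\sim\frac{\theta^{i-1}}{(i-1)!}\,L^{(i^2-1)/2-(i-j)^2/2}.$$

Thus, the matrix with entries $\Pi_{ij}=\omega_j\pi_i(\ell_j)/h_i$ tends to the identity. Set $h_0=1/L$ and $\hat H_0=S$. Then $h_{i-1}/h_i\to0$ for all $i$. For large $L$, the linear system

$$\sum_{j=1}^N\Pi_{ij}Y_j=M_i-\frac{h_0S+(1-\lambda)h_{i-1}\Phi_i^{\mathrm T}\hat H_{i-1}\Phi_i}{h_i},\qquad1\le i\le N,$$

has a unique solution, and $Y_i\to M_i$. Fix $L$ so that every $Y_i\succ0$.

For any $t>0$, the choices $S_0=th_0S$, $S_j=t\omega_jY_j$, and $H_i=th_i\hat H_i$ satisfy (16). Fix $t$ small enough that the remainder $S-\sum_{j=0}^NS_j$ is positive definite.

Charge this remainder through one more register, with parameter $\ell_*$. This adds $\pi_i(\ell_*)(S-\sum_{j=0}^NS_j)$ to $C_i$. With $S_0$ and the $H_i$ fixed, (16) is an invertible linear system for $S_1,\dots,S_N$, perturbed by terms that vanish as $\ell_*\to\infty$. For large $\ell_*$, its solution and the remainder are still positive definite. The resulting delayed version generates the prescribed gains exactly. ■

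*Corollary 1:* Consider $x_{k+1}=ax_k+u_k$ with $|a|<1$ and $Q,R>0$. Let $a_1=a$, and let $a_2,\dots,a_{N+1}$ be nonzero real numbers with

$$|a_{i+1}|+|a_{i+1}-a_i|<\lambda^{-1/2},\qquad1\le i\le N .$$

On some delayed version, λ-PI from zero produces the closed-loop poles $a+K_i=a_i$.

*Proof:* The proof is given in the Appendix. ■

*Remark 3:* By taking small steps, the pole can cross $1$ any prescribed number of times and can come arbitrarily close to $\lambda^{-1/2}$. Hence, the guarantee $\rho(A_{K_i})<\lambda^{-1/2}$ cannot be improved, even when the first gain is admissible. □

## V. Numerical Example

Take the tree from the proof of Theorem 3 with $\lambda=1/2$, $j=1$, and $\ell=24$, keeping the zero costs at its inner nodes. It has 27 states and one input. At the root, $z(i)=1/4$ for $i\ge1$. Under λ-PI, $8\tau(i)$ equals $2$, $26$, $302$, and $2326$ for $i=1,\dots,4$.

Equation (6) gives the following root values, divided by the open-loop cost $1/4$. The optimal ratio is $\eta=(2^{24}+1)/(2^{24}+3)$.

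| Iteration | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| VI | 0 | 1/3 | 1/3 | 1/3 |
| PI | 1 | $\eta$ | $\eta$ | $\eta$ |
| λ-PI | 1/2 | 2 | 251/196 | 11729/11552 |

The second λ-PI iterate is twice the open-loop cost, which neither VI nor PI ever exceeds. The gain $K_2$ is chosen while the detour appears cheap, and its evaluation then reveals a much larger detour cost.

## VI. Conclusion

The initial Bellman inequality in [4] cannot be dropped from the comparison of λ-PI with VI and PI. Without it, λ-PI can be exponentially slower than VI, can be slower than both methods by a factor linear in the dimension, and can greatly overshoot the cost of its first policy. These are properties of the exact recursion, so they apply to any model-free implementation that reproduces its iterates.

We have not proved a matching upper bound for Theorem 1, and the exponents of $n$ in (15) differ by a factor of two. It is also open whether the iteration lower bounds hold with a single input.

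## Appendix

*Lemma 5:* Let $F$ be an $n\times n$ matrix with $|F|\le1$ in a norm induced by an inner product, and let $\rho(F)\le\sqrt\lambda$. Then $\sum_{k\ge0}|F^k|=O(n)$.

*Proof:* Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $F$. Newton interpolation and the Cayley–Hamilton theorem give

$$F^k=\sum_{j=0}^{\min(k,n-1)}g_{k,j}\prod_{l=1}^{j}(F-\nu_lI),$$

where $g_{k,j}$ is the sum of the $\binom kj$ monomials of degree $k-j$ in $\nu_1,\dots,\nu_{j+1}$. With $\alpha=(1-\sqrt\lambda)/2$,

$$|F^k|\le\sum_{j<n}\binom kj\lambda^{(k-j)/2}2^j\le(2/\alpha)^n(1-\alpha)^k .$$

Use $|F^k|\le1$ for $k<k_0=\lceil(n/\alpha)\ln(2/\alpha)\rceil$, and use the last bound afterward. The sum is at most $k_0+1/\alpha$. ■

*Proof of Corollary 1:* Use the coordinates $(x,y)$, where $y=ax+u$. Then $\Phi_{K_i}$ maps $(x,y)$ to $(y,a_iy)$. Put $a'=a_{i+1}$ and $b=|a'|/\sqrt\lambda>a'^2$.

The form $H=bx^2-2a'xy+y^2$ is positive definite and is minimized at $y=a'x$. The form $H-\lambda H\circ\Phi_{K_i}$ has leading coefficient $b>0$ and determinant

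$$b\big[(1-\sqrt\lambda\,|a'|)^2-\lambda(a_i-a')^2\big]>0 .$$

Thus, $K_i\to K_{i+1}$, and Theorem 4 applies. ■
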